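\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}

\title{A Short Proof of Classical Solvability for\\ Retirement Planning with Minimum Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang, Wong and Yam recently solved a retirement planning problem, with constant market coefficients and mortality, in which both the fund value and the benefit rate have guaranteed floors. They showed that the value function is the unique classical solution of the Hamilton--Jacobi--Bellman equation in a suitable class, determined its growth and boundary behavior, and obtained an optimal feedback strategy. This article gives a short, self-contained proof of these results in both of their boundary cases. We assume a $C^2$ utility of benefits with positive first and negative second derivative, a nondecreasing $C^1$ utility of wealth, nonnegativity and sublinear power growth of both, and Merton's condition on the discount rate. These hypotheses are weaker than the original ones. The auxiliary equation is written as a planar system with two trapping regions, and a solution avoiding both exists because the real line is connected. The degenerate case is a limit of the nondegenerate one, so no fixed point theorem in a function space is needed beyond standard ODE theory. A single verification argument covers both cases.

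\medskip
\noindent\textbf{Keywords:} retirement planning; state and control constraints; HJB equation; shooting method; verification theorem

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 49L12; 34B40; 91G05; 91G10
\end{abstract}

\section{Introduction}
A retiree who lives on an invested fund faces two dangers: the income may become too small, and the capital may run down. A product can guard against both by promising a minimum payout and a minimum fund value. The manager must then choose payouts and investments under a control constraint and a state constraint at once. Since fees and bequests are tied to the size of the fund, the objective also depends on current wealth. This dependence makes the dual equation nonlinear, so the explicit formulas of classical consumption theory are no longer available.

Ren, Wang, Wong and Yam \cite{RWWY} formulated this problem and solved it for general utility functions. The purpose of this article is to prove their result by a much shorter argument.

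\subsection{The Model with Minimum Guarantees}
In the model of \cite{RWWY}, a lump sum $x_0$ is invested in a Black--Scholes market. The manager pays benefits at a rate $b\ge b_0$ and keeps the fund value $X$ at or above
\[
\ux:=\max\{\alpha x_0,\ b_0/r\}.
\]
Here $\alpha x_0$ is a solvency level, $r$ is the interest rate net of fees, and $b_0/r$ is the capital that finances the minimum benefit forever. The lifetime is exponential and independent of the market, so the objective takes the form
\[
\mE\int_0^\infty e^{-\delta s}\big[U_1(b(s))+U_2(X(s))\big]\md s .
\]
The rate $\delta$ combines discounting and mortality, and $U_2$ collects the utilities of fees and bequest. The boundary $\ux$ is called \emph{nondegenerate} if $r\ux>b_0$ (Case~I) and \emph{degenerate} if $r\ux=b_0$ (Case~II).

\subsection{Related Works}
Di Giacinto, Federico and Gozzi \cite{DFG} studied a pension fund with a solvency floor and a running utility of wealth, where the benefit is not a control. Federico, Gassiat and Gozzi \cite{FGG} treated concave utilities of consumption and wealth on a finite horizon through a semilinear dual equation. Guan, Xu and Yi \cite{GXY} combined viscosity solutions with duality for a wealth-dependent consumption floor under power utility. The use of marginal value as the independent variable goes back at least to Karatzas, Lehoczky, Sethi and Shreve \cite{KLSS}. The version used in \cite{RWWY}, and here, follows \cite{BJP,BCLY}.

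To our knowledge, \cite{RWWY} contains the only earlier proof of the result considered here. We take from it the auxiliary equation, the idea of varying its initial point, the observation that a solution which has turned downward never turns back, and the form of the estimates. Everything we need from that paper is proved again below.

The other ideas also have a history. Shooting with two disjoint open sets is an instance of Wa\.zewski's principle \cite{Waz}; a well-known application is \cite{BLP}. Angoshtari, Bayraktar and Young \cite{ABY} located the free boundary of a habit-formation problem by studying how trajectories leave a region. Shifting the candidate value function away from a singular boundary is a device of Davis and Norman \cite{DN}; see also \cite{HHJ}. Modifying the candidate near the floor, and combining a change of measure with the Yamada--Watanabe condition \cite{YW}, both occur in \cite{RWWY}, whose verification argument builds on \cite{DFG}. We use Le Gall's local time approach \cite{LG} to pathwise uniqueness.

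\subsection{Contributions}
\subsubsection{The Result}
Under Assumptions~\ref{as:U} and~\ref{as:delta} below, we prove in both cases that the value function is an increasing, strictly concave, classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. It is the only such solution with the appropriate growth and boundary conditions, and its feedback strategy is optimal. Theorem~\ref{thm:H} contains Theorems 4.1 and 5.1 of \cite{RWWY}, which concern the auxiliary equation. Theorem~\ref{thm:V} contains their Theorems 4.9, 4.11, 5.5 and 5.7, together with the resulting optimality and uniqueness statements.

Five hypotheses of \cite{RWWY} turn out to be unnecessary: $U_1\in C^3$, $U_1(\infty)=\infty$, strict positivity of $U_2'$, local Lipschitz continuity of $U_2'$, and global H\"older continuity of $U_2$. As in \cite{RWWY}, $U_2$ need not be concave.

\subsubsection{Methodology}
The proof is shorter for four reasons.
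\begin{enumerate}
\item[(i)] We use the unknown $Q$ of \eqref{eq:Q}, which removes $U_2'$ from the auxiliary equation. The resulting system has linear growth, so global existence is immediate. This replaces the kernel representation and the a priori bound of \cite[Section 4.3]{RWWY}.
\item[(ii)] The function $Q$ has a barrier with exactly the required growth rate. One connectedness argument then gives the initial point, monotonicity and the upper bound together. This replaces the implicit selection functional, the tail analysis and the iteration over growth exponents in \cite[Section 4.4]{RWWY}.
\item[(iii)] Our estimates do not depend on the starting level. Case~II therefore follows by extracting a convergent sequence in $\mR^2$, and its boundary behavior comes from one logarithmic derivative. This replaces the Schauder argument and the induction in \cite[Propositions 5.2 and 5.3]{RWWY}.
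\item[(iv)] Replacing the candidate by a tangent line near the floor gives one verification proof for both cases, with no need for a blow-up rate of its second derivative. For the wealth equation we use that the optimal benefit is monotone in wealth, so we need not construct a measure under which the drift is Lipschitz.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:form} states the problem and the assumptions, and Section~\ref{sec:dp} states the verification theorem. Section~\ref{sec:aux} solves the auxiliary equation. Section~\ref{sec:rec} recovers the value function, and Section~\ref{sec:concl} concludes. The verification theorem is proved in the Appendix.

\section{Problem Formulation}\label{sec:form}
Fix positive constants $r,\theta,\sigma,\delta,b_0$ and a floor $\ux\ge b_0/r$. Here $\sigma$ is the volatility and $\theta$ the market price of risk. By a \emph{basis} we mean a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. Given a benefit rate $b$ and a risky proportion $\pi$, the fund evolves by
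\begin{equation}\label{eq:X}
\md X=(rX+\sigma\theta\pi X-b)\,\md s+\sigma\pi X\,\md W,\qquad X(0)=x\ge\ux .
\end{equation}
A progressively measurable pair $(b,\pi)$ is \emph{admissible} if, almost surely, $|b|+\pi^2$ is locally integrable, $b\ge b_0$ almost everywhere, and $X\ge\ux$. On a fixed basis, define
\[
\mathcal J(x;b,\pi):=\mE\int_0^\infty e^{-\delta s}\big[U_1(b(s))+U_2(X(s))\big]\md s,
\qquad V(x):=\sup_{(b,\pi)\text{ admissible}}\mathcal J(x;b,\pi).
\]
The letter $C$ denotes a positive constant that may change from line to line. The following two assumptions hold throughout.

\begin{assumption}\label{as:U}
There is $\gamma\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $U_1\in C^2([b_0,\infty))$, $U_1\ge0$, $U_1''<0$ and $0<U_1'(b)\le Cb^{\gamma-1}$;
\item[(ii)] $U_2\in C^1([\ux,\infty))$, $U_2'\ge0$ and $0\le U_2(x)\le Cx^\gamma$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:delta}
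$\displaystyle \delta>r\gamma+\frac{\gamma\theta^2}{2(1-\gamma)}$.
\end{assumption}

Both follow from Assumptions 2 and 3 of \cite{RWWY}. Put $a:=\theta^2/2$ and $k:=1/(1-\gamma)$, and define $p_1,p_2>0$ by
\[
ap(p-1)+(r-\delta)p-r=a(p-p_1)(p+p_2).
\]
At $p=k$ the left side equals $k(a\gamma k+r\gamma-\delta)$, which is negative by Assumption~\ref{as:delta}. Hence
\begin{equation}\label{eq:roots}
1<k<p_1,\qquad ap_1p_2=r,\qquad a(p_2-p_1)=r-\delta-a .
\end{equation}
We also set
\begin{equation}\label{eq:cstar}
c_*:=\frac{1}{ap_1(p_1+p_2)}=\frac{p_2}{r(p_1+p_2)}<\frac1r .
\end{equation}

\section{Dynamic Programming and the Verification Theorem}\label{sec:dp}
For $p>0$, let $D(p):=\sup_{b\ge b_0}\{U_1(b)-bp\}$. The maximizer is
\[
I(p):=(U_1')^{-1}\big(\min\{p,U_1'(b_0)\}\big).
\]
It is continuous and nonincreasing, and $D'=-I$. For a function $v$ with $v'>0>v''$, the HJB equation is
\begin{equation}\label{eq:hjb}
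\delta v=D(v')+U_2+rxv'+K\quad\text{on }(\ux,\infty),\qquad\text{where } K:=-a\frac{(v')^2}{v''}>0 .
\end{equation}

\begin{definition}\label{def:cand}
A \emph{candidate} is a solution $v\in C([\ux,\infty))\cap C^2((\ux,\infty))$ of \eqref{eq:hjb} with $v'>0>v''$ and $0\le v(x)\le Cx^\gamma$ that satisfies the boundary condition
\[
\begin{cases}
U_1'(r\ux)<v'(\ux+)<\infty\ \text{ and }\ v''(\ux+)=-\infty&\text{in Case I},\\
\delta v(\ux)=U_1(b_0)+U_2(\ux)&\text{in Case II}.
\end{cases}
\]
\end{definition}

A candidate determines the feedback functions
\begin{equation}\label{eq:feedback}
b^*(x):=I(v'(x)),\qquad \pi^*(x):=-\frac{\theta v'(x)}{\sigma xv''(x)},\qquad x>\ux .
\end{equation}
The function $b^*$ is nondecreasing. For $x\le\ux$ we set $b^*(x):=b^*(\ux+)$ and $\pi^*(x):=0$. With $\Sigma(x):=\sigma x\pi^*(x)$, the closed-loop equation is
\begin{equation}\label{eq:loop}
\md X=\big(rX-b^*(X)\big)\md s+\Sigma(X)\,(\md W+\theta\,\md s),\qquad X(0)=x .
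\end{equation}

\begin{theorem}[Verification theorem, Cases I and II]\label{thm:ver}
Under Assumptions~\ref{as:U} and~\ref{as:delta}, let $v$ be a candidate and let $x\ge\ux$.
\begin{enumerate}
\item[(i)] On any basis, every admissible pair satisfies $\mathcal J(x;b,\pi)\le v(x)$.
\item[(ii)] Equation \eqref{eq:loop} has a weak solution. Every solution $X$ is nonexplosive and stays in $[\ux,\infty)$, and the pair $(b^*(X),\pi^*(X))$ is admissible with payoff $v(x)$.
\item[(iii)] If $\Sigma^2$ is locally Lipschitz on $\mR$, then \eqref{eq:loop} has a pathwise unique strong solution.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:ver}. By (i) and (ii), $v(x)$ is the largest payoff over all bases, so there is at most one candidate. Under the hypothesis of (iii), this payoff is attained on the given basis, so $v=V$. It remains to construct a candidate for which $\Sigma^2$ is locally Lipschitz.

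\section{Existence and Properties of the Solution to the Auxiliary Equation}\label{sec:aux}

\subsection{The Auxiliary Equation and the Main Result}
Regard wealth as a function $x=H(h)$ of $h=1/v'(x)$. Formally differentiating \eqref{eq:hjb} gives the auxiliary equation of \cite{RWWY},
\begin{equation}\label{eq:H}
ah^2H''+(r-\delta)hH'+U_2'(H)h^2H'-rH+I(1/h)=0 .
\end{equation}
Only the passage from \eqref{eq:H} back to \eqref{eq:hjb} is needed, and it is carried out in Section~\ref{sec:rec}.

\begin{theorem}\label{thm:H}
Under Assumptions~\ref{as:U} and~\ref{as:delta}, there are $y_0\ge0$ and a solution $H\in C^1([y_0,\infty))\cap C^2((y_0,\infty))$ of \eqref{eq:H} such that $H(y_0)=\ux$, $H'(y_0)=0$ and, for all $h>y_0$,
\begin{equation}\label{eq:Hbounds}
c_*I(1/h)\le H(h)\le C(1+h^k),\qquad 0<hH'(h)\le p_1\Big(H(h)-\frac{b_0}{r}\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] in Case I, $0<y_0<1/U_1'(r\ux)$, $H\in C^2([y_0,\infty))$ and $H(h)\le Ch^k$;
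\item[(ii)] in Case II, $y_0=0$ and the limit $l_H:=\lim_{h\downarrow0}H'(h)/h^{p_1-1}$ exists in $(0,\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Global Existence and Two Trapping Regions}
Put $u(t):=H(e^t)$ and $J(t):=I(e^{-t})$. Then \eqref{eq:H} becomes
\begin{equation}\label{eq:u}
au''+\big(r-\delta-a+e^tU_2'(u)\big)u'=ru-J .
\end{equation}
In particular,
\begin{equation}\label{eq:crit}
au''=ru-J\quad\text{wherever } u'=0 .
\end{equation}
Let $t_0:=-\log U_1'(b_0)$. By Assumption~\ref{as:U}(i), $J$ is continuous, equals $b_0$ on $(-\infty,t_0]$, and has a positive derivative on $(t_0,\infty)$. Also $J(\infty)=\infty$ and $J(t)\le C(1+e^{kt})$.

Extend $U_2$ to the left of $\ux$ by its tangent line, and introduce
\begin{equation}\label{eq:Q}
Q:=a(u'+p_2u)+e^tU_2(u).
\end{equation}
By \eqref{eq:roots}, equation \eqref{eq:u} is equivalent to
\begin{equation}\label{eq:Qprime}
Q'=ap_1u'+ru-J+e^tU_2(u),
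\end{equation}
and therefore to the system
\begin{equation}\label{eq:sys}
au'=Q-ap_2u-e^tU_2(u),\qquad Q'=p_1Q-J-(p_1-1)e^tU_2(u).
\end{equation}
The right sides are continuous. Locally uniformly in $t$, they are locally Lipschitz and of linear growth in $(u,Q)$. Hence every initial value problem for \eqref{eq:u} has a unique solution $u\in C^2(\mR)$, and $(u(t),u'(t))$ depends continuously on the initial time and data.

We now choose a barrier for $Q$. At a point where $u\ge\ux$ and $u'\ge0$, all terms in \eqref{eq:Q} are nonnegative, so
\begin{equation}\label{eq:Qdom}
ap_2u\le Q,\qquad e^tU_2(u)\le Q .
\end{equation}
At such a point $e^tU_2(u)\le C(e^{kt})^{1-\gamma}Q^\gamma$. Since $p_1>k$, Young's inequality gives a constant $M>0$, independent of the solution and of the point, such that
\begin{equation}\label{eq:young}
J+(p_1-1)e^tU_2(u)\le\frac{p_1-k}{2}\,(Q+B),\qquad\text{where } B(t):=M(1+e^{kt}).
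\end{equation}

\begin{lemma}\label{lem:trap}
Let $u$ solve \eqref{eq:u}.
\begin{enumerate}
\item[(i)] If $u'(\tau)=0$ and $u'(T)<0$ for some $\tau<T$, then $u'<0$ on $[T,\infty)$.
\item[(ii)] If $u\ge\ux$, $u'\ge0$ and $Q\ge B$ at a point $T$, then $u'>0$ and $Q>B$ on $(T,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $T$ lies in an interval $(T_1,T_2)$ on which $u'<0$, with $u'(T_1)=u'(T_2)=0$. Then $u''(T_1)\le0\le u''(T_2)$, and \eqref{eq:crit} gives
\[
ru(T_1)\le J(T_1)\le J(T_2)\le ru(T_2).
\]
This contradicts $u(T_2)<u(T_1)$.

(ii) Consider any point where $u\ge\ux$, $u'\ge0$ and $Q\ge B$. By \eqref{eq:sys} and \eqref{eq:young},
\[
Q'\ge kQ\ge kB>B'.
\]
If $u'=0$ there, then \eqref{eq:crit}, \eqref{eq:Qprime} and \eqref{eq:Qdom} also give
\[
au''=Q'-e^tU_2(u)\ge(k-1)Q>0 .
\]
So at such a point each of the functions $u'$ and $Q-B$ is positive or has a positive derivative. Both are therefore positive just after $T$, and there can be no first later point at which one of them vanishes.
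\end{proof}

\subsection{Selection of the Initial Point}

\begin{proposition}\label{prop:shoot}
Let $\xi\ge\ux$ satisfy $r\xi>b_0$. There is $\tau\in\mR$ such that the solution of \eqref{eq:u} with $u(\tau)=\xi$ and $u'(\tau)=0$ satisfies $u'\ge0$ and $Q<B$ on $[\tau,\infty)$.
\end{proposition}

\begin{proof}
For each $\tau\in\mR$, take the solution with these initial data, and define
\begin{align*}
S_-&:=\{\tau:\ u'(T)<0\text{ for some }T>\tau\},\\
S_+&:=\{\tau:\ u'(T)>0\text{ and }Q(T)>B(T)\text{ for some }T>\tau\}.
\end{align*}
Both sets are open, by continuous dependence.

They are disjoint. Indeed, let $\tau\in S_+$, with $T$ as in the definition. By Lemma~\ref{lem:trap}(i), $u'\ge0$ on $[\tau,T]$. Thus $u(T)\ge\ux$, and Lemma~\ref{lem:trap}(ii) gives $u'>0$ after $T$. Hence $\tau\notin S_-$.

Neither is empty. For large $\tau$ we have $au''(\tau)=r\xi-J(\tau)<0$, so $\tau\in S_-$. For $\tau<t_0$ we have $au''(\tau)=r\xi-b_0>0$. A first zero of $u'$ in $(\tau,t_0]$ would have $au''=ru-b_0>0$, which is impossible, so $u'>0$ on $(\tau,t_0]$. By \eqref{eq:Qprime}, $Q'\ge r\xi-b_0$ on this interval. Since $Q(\tau)>0$,
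\[
Q(t_0)>(r\xi-b_0)(t_0-\tau).
\]
For sufficiently negative $\tau$ this exceeds $B(t_0)$, and then $\tau\in S_+$.

As $\mR$ is connected, some $\tau$ belongs to neither set. For this $\tau$ we have $u'\ge0$, and hence $u\ge\ux$, on $[\tau,\infty)$. If $Q\ge B$ at some point of $[\tau,\infty)$, then Lemma~\ref{lem:trap}(ii) would give $\tau\in S_+$.
\end{proof}

The next lemma gives estimates that do not depend on $\xi$. Write
\[
m:=u-\frac{b_0}{r},\qquad g(t):=p_1\int_0^\infty e^{-p_1z}\big(J(t+z)-b_0\big)\md z .
\]
The function $g$ is finite because $k<p_1$. It is strictly positive and nondecreasing, and $g\ge J-b_0$.

\begin{lemma}\label{lem:est}
On $[\tau,\infty)$, the solution in Proposition~\ref{prop:shoot} satisfies
\begin{equation}\label{eq:est}
u\le\frac{B}{ap_2},\qquad 0\le u'\le p_1m,\qquad m\ge c_*g>0 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Qdom} and $Q<B$. Set
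\[
P:=p_1m-u',\qquad q:=p_2m+u',\qquad f:=\frac{J-b_0+e^tU_2'(u)u'}{a}.
\]
By \eqref{eq:roots}, equation \eqref{eq:u} can be written in either of the forms
\begin{equation}\label{eq:factor}
(e^{p_2t}P)'=e^{p_2t}f,\qquad (e^{-p_1t}q)'=-e^{-p_1t}f .
\end{equation}
On $[\tau,\infty)$ we have $f\ge(J-b_0)/a\ge0$ and $q>0$. Since $P(\tau)>0$, the first form gives $P>0$, which is the bound on $u'$. Integrating the second form over $[t,T]$, discarding $q(T)>0$ and letting $T\to\infty$ gives $q(t)\ge g(t)/(ap_1)$. Finally, $(p_1+p_2)m=P+q\ge q$, so $m\ge c_*g$.
\end{proof}

\subsection{The Nondegenerate and Degenerate Boundary Cases}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
\textbf{Step 1: Construction.} In Case I, apply Proposition~\ref{prop:shoot} with $\xi=\ux$ to obtain $\tau$ and $u$.

In Case II, apply it with $\xi=\ux+1/n$ to obtain $\tau_n$ and $u_n$. Evaluating \eqref{eq:est} at $\tau_n$ gives $c_*g(\tau_n)\le1/n$. Since $g$ is positive and nondecreasing, $\tau_n\to-\infty$. By \eqref{eq:est}, the sequence $(u_n(0),u_n'(0))$ is then bounded in $\mR^2$, so a subsequence converges. Let $u$ be the solution of \eqref{eq:u} with the limiting data at $t=0$. By continuous dependence, $u$ satisfies \eqref{eq:est} on all of $\mR$. In this case set $\tau:=-\infty$.

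In both cases define $y_0:=e^\tau$ and $H(h):=u(\log h)$. By \eqref{eq:est} and \eqref{eq:cstar},
\[
u\ge\frac{b_0}{r}+c_*(J-b_0)\ge c_*J .
\]
Since $hH'(h)=u'(\log h)$, this and \eqref{eq:est} prove \eqref{eq:Hbounds}, except for the strict inequality $H'>0$.

\medskip
\noindent\textbf{Step 2: Strict monotonicity.} Suppose that $u'(T)=u''(T)=0$ at a finite point $T\ge\tau$. By \eqref{eq:crit} and $m>0$, we have $J(T)=ru(T)>b_0$, so $J'(T)>0$. As $t\downarrow T$, both $u'(t)$ and $u(t)-u(T)$ are $o(t-T)$. Thus \eqref{eq:u} gives
\[
au''(t)=-J'(T)(t-T)+o(t-T).
\]
This makes $u'$ negative just after $T$, a contradiction.

Since $u'\ge0$, any zero of $u'$ in $(\tau,\infty)$ would also be a zero of $u''$. Hence $u'>0$ on $(\tau,\infty)$. In Case I we have $u''(\tau)\ge0$, and so $u''(\tau)>0$. By \eqref{eq:crit} this means $I(1/y_0)<r\ux$, whence $y_0<1/U_1'(r\ux)$. The rest of (i) holds because $y_0>0$ and $u\in C^2(\mR)$.

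\medskip
\noindent\textbf{Step 3: The degenerate boundary.} In Case II, let $t\le t_0$. Then $J=b_0$, $\ux<u\le u(t_0)$ and $0<u'<q$. By \eqref{eq:factor},
\[
\big(\log(e^{-p_1t}q)\big)'=-\frac{e^tU_2'(u)}{a}\,\frac{u'}{q}=O(e^t).
\]
The right side is integrable at $-\infty$, so $e^{-p_1t}q(t)$ tends to some $L\in(0,\infty)$ as $t\to-\infty$. Since $m'+p_2m=q$ and $m$ is bounded near $-\infty$, we have $m(t)=\int_0^\infty e^{-p_2z}q(t-z)\,\md z$. Dominated convergence and $u'=q-p_2m$ now give
\[
e^{-p_1t}m(t)\to\frac{L}{p_1+p_2},\qquad e^{-p_1t}u'(t)\to\frac{p_1L}{p_1+p_2}=:l_H\qquad(t\to-\infty).
\]
This proves (ii). Since $p_1>1$, it also shows that $H$ extends to a $C^1$ function on $[0,\infty)$ with $H(0)=\ux$ and $H'(0)=0$.
\end{proof}

\section{Reconstruction and Verification of the Value Function}\label{sec:rec}

\begin{theorem}\label{thm:V}
Under Assumptions~\ref{as:U} and~\ref{as:delta}, the value function $V$ is the unique candidate in the sense of Definition~\ref{def:cand}. In particular, it is a classical solution of \eqref{eq:hjb}. Moreover:
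\begin{enumerate}
\item[(i)] $V\in C^3((\ux,\infty))$, $V''(\ux+)=-\infty$, $\limsup_{x\to\infty}x^{1-\gamma}V'(x)<\infty$, and
\[
I(V'(x))\le\frac{x}{c_*},\qquad 0<-\frac{V'(x)}{V''(x)}\le p_1\Big(x-\frac{b_0}{r}\Big)\qquad\text{for }x>\ux .
\]
\item[(ii)] In Case I, $V\in C^1([\ux,\infty))$, $V'(\ux)=1/y_0$, and $V'(x)\le Cx^{\gamma-1}$ for all $x\ge\ux$.
\item[(iii)] In Case II, $\lim_{x\downarrow\ux}(x-\ux)^{1/p_1}V'(x)=(l_H/p_1)^{1/p_1}$.
\item[(iv)] Define $(b^*,\pi^*)$ by \eqref{eq:feedback} with $v=V$. For every $x\ge\ux$, equation \eqref{eq:loop} has a unique strong solution $X$. It satisfies $X\ge\ux$, and $(b^*(X),\pi^*(X))$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H$ from Theorem~\ref{thm:H}, and write $u(t)=H(e^t)$ and $\tau=\log y_0\in[-\infty,\infty)$. Since $u'>0$ and $u\ge c_*J\to\infty$, the map $u$ is a $C^2$ diffeomorphism from $(\tau,\infty)$ onto $(\ux,\infty)$. Define $v$ by
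\begin{equation}\label{eq:vdef}
\delta v(u(t)):=D(e^{-t})+U_2(u(t))+e^{-t}\big(ru(t)+au'(t)\big).
\end{equation}
By $D'=-I$ and \eqref{eq:u}, the derivative of the right side is
\[
e^{-t}\big[J+e^tU_2'(u)u'-ru+(r-a)u'+au''\big]=\delta e^{-t}u' .
\]
Therefore
\begin{equation}\label{eq:vprime}
v'(u(t))=e^{-t}>0,\qquad v''(u(t))=-\frac{e^{-t}}{u'(t)}<0 .
\end{equation}
It follows that $v\in C^3((\ux,\infty))$ and $K(u(t))=ae^{-t}u'(t)$, so \eqref{eq:vdef} is exactly \eqref{eq:hjb}. Also $v\ge0$, because $D(p)\ge U_1(b_0)-b_0p$ and $ru\ge b_0$.

At $x=u(t)$ we have $I(v')=J$ and $-v'/v''=u'$, so \eqref{eq:Hbounds} gives the displayed bounds in (i) for $v$. If $t$ is bounded below, then $x\le Ce^{kt}$, that is, $v'(x)\le Cx^{\gamma-1}$. This covers all large $x$ in both cases, and all $x$ in Case I. Since $u'\to0$ as $t\downarrow\tau$, \eqref{eq:vprime} gives $v''(\ux+)=-\infty$.

In Case I, \eqref{eq:vdef} and \eqref{eq:vprime} extend $v$ to a $C^1$ function on $[\ux,\infty)$ with $v'(\ux)=1/y_0>U_1'(r\ux)$. In Case II, Theorem~\ref{thm:H}(ii) gives $u'\sim l_He^{p_1t}$ and $m\sim(l_H/p_1)e^{p_1t}$ as $t\to-\infty$. Since $p_1>1$, and $D(e^{-t})=U_1(b_0)-b_0e^{-t}$ for $t\le t_0$, we obtain
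\begin{gather*}
\delta v(u)=U_1(b_0)+U_2(u)+e^{-t}(rm+au')\longrightarrow U_1(b_0)+U_2(\ux),\\
(u-\ux)^{1/p_1}v'(u)=(e^{-p_1t}m)^{1/p_1}\longrightarrow(l_H/p_1)^{1/p_1}.
\end{gather*}
In both cases $v$ extends continuously to $\ux$, and the bound on $v'$ at infinity gives $v(x)\le Cx^\gamma$. Thus $v$ is a candidate with properties (i)--(iii).

Finally, $\Sigma(u(t))=\theta u'(t)$. Hence $\Sigma(\ux+)=0$ and
\[
(\Sigma^2)'(u(t))=2\theta^2u''(t).
\]
By \eqref{eq:u} and \eqref{eq:Hbounds}, $u''$ is bounded on $(\tau,T]$ for every finite $T$. So $\Sigma^2$ is locally Lipschitz on $\mR$. Theorem~\ref{thm:ver} now gives $v=V$, uniqueness of the candidate, and (iv).
\end{proof}

\begin{remark}
The proof applies to any pair $(y_0,H)$ with the properties in Theorem~\ref{thm:H}. By \eqref{eq:vprime}, it gives $H(h)=(V')^{-1}(1/h)$ and $y_0=1/V'(\ux+)$. This pair is therefore unique as well.
\end{remark}

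\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{as:U} and~\ref{as:delta}, both boundary cases of the retirement problem of \cite{RWWY} follow from one construction. A trajectory that starts too late turns downward, and one that starts too early crosses a barrier of Merton's growth order. A trajectory that does neither determines the value function. As the floor decreases to $b_0/r$, the starting point moves to $-\infty$ and the degenerate solution appears in the limit. The argument depends on the HJB equation being an ordinary differential equation, and it does not address the age-dependent mortality problem raised in \cite{RWWY}.

\begin{thebibliography}{99}
\bibitem{ABY} B.~Angoshtari, E.~Bayraktar and V.~R. Young. Optimal investment and consumption under a habit-formation constraint. \emph{SIAM J. Financial Math.} 13 (2022), 321--352. arXiv:2102.03414.

\bibitem{BCLY} A.~Bensoussan, K.~C. Cheung, Y.~Li and S.~C.~P. Yam. Inter-temporal mutual-fund management. \emph{Math. Finance} 32 (2022), 825--877.

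\bibitem{BJP} A.~Bensoussan, B.-G. Jang and S.~Park. Unemployment risks and optimal retirement in an incomplete market. \emph{Oper. Res.} 64 (2016), 1015--1032.

\bibitem{BLP} H.~Berestycki, P.-L. Lions and L.~A. Peletier. An ODE approach to the existence of positive solutions for semilinear problems in $\mR^N$. \emph{Indiana Univ. Math. J.} 30 (1981), 141--157.

\bibitem{DN} M.~H.~A. Davis and A.~R. Norman. Portfolio selection with transaction costs. \emph{Math. Oper. Res.} 15 (1990), 676--713.

\bibitem{DFG} M.~Di Giacinto, S.~Federico and F.~Gozzi. Pension funds with a minimum guarantee: a stochastic control approach. \emph{Finance Stoch.} 15 (2011), 297--342.

\bibitem{FGG} S.~Federico, P.~Gassiat and F.~Gozzi. Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation. \emph{Finance Stoch.} 19 (2015), 415--448. arXiv:1301.0280.

\bibitem{GXY} C.~Guan, Z.~Q. Xu and F.~Yi. A consumption-investment model with state-dependent lower bound constraint on consumption. arXiv:2109.06378, 2021.

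\bibitem{HHJ} M.~Herdegen, D.~Hobson and J.~Jerome. An elementary approach to the Merton problem. \emph{Math. Finance} 31 (2021), 1218--1239. arXiv:2006.05260.

\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, 1981.

\bibitem{KLSS} I.~Karatzas, J.~P. Lehoczky, S.~P. Sethi and S.~E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Math. Oper. Res.} 11 (1986), 261--294.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.

\bibitem{LG} J.-F. Le Gall. Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, Springer, 1983, 15--31.

\bibitem{RWWY} Z.~Ren, S.~Wang, T.~K. Wong and S.~C.~P. Yam. Retirement planning with minimum guarantees for both beneficiaries and fund managers. arXiv:2610.06504, 2026.

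\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{Waz} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.} 20 (1947), 279--313.

\bibitem{YW} T.~Yamada and S.~Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.
\end{thebibliography}

\appendix
\section{Proof of the Verification Theorem in Section~\ref{sec:dp}}\label{app:ver}
Besides It\^o's formula and Girsanov's theorem, we use four textbook facts.
\begin{enumerate}
\item[(F1)] An autonomous stochastic differential equation on $\mR$ with continuous coefficients has, from each starting point, a weak solution up to an explosion time \cite[Theorem IV.2.3]{IW}.
\item[(F2)] It\^o's formula holds for a concave function with a locally Lipschitz derivative, with any Borel version of its second derivative \cite[Theorem VI.1.5 and Corollary VI.1.6]{RY}.
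\item[(F3)] If a continuous semimartingale $Z$ satisfies $\int_0^T\mathbf 1_{\{Z>0\}}Z^{-1}\md\langle Z\rangle<\infty$ almost surely for all $T$, then its local time at $0$ vanishes \cite[Lemma IX.3.3]{RY}. Tanaka's formula then reads $\md|Z|=\operatorname{sgn}(Z)\,\md Z$.
\item[(F4)] Weak existence and pathwise uniqueness imply the existence of a strong solution on every basis \cite[Corollary 5.3.23]{KS}.
\end{enumerate}
Equation \eqref{eq:hjb} says that, for all $y>\ux$, $b\ge b_0$ and $z\in\mR$,
\begin{equation}\label{eq:ham}
U_1(b)+U_2(y)+(ry-b+\theta z)v'(y)+\tfrac12z^2v''(y)\le\delta v(y),
\end{equation}
with equality at $(b,z)=(b^*(y),\Sigma(y))$.

\medskip
\noindent\textbf{Step 1: The upper bound.} Let $(b,\pi)$ be admissible and let $\epsilon>0$. Apply It\^o's formula to $v(X+\epsilon)$, and use \eqref{eq:ham} with $y=X+\epsilon$ and $z=\sigma\pi X$. Since $r\epsilon v'>0$, the process
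\[
e^{-\delta T}v(X(T)+\epsilon)+\int_0^Te^{-\delta s}\big[U_1(b)+U_2(X+\epsilon)\big]\md s,\qquad T\ge0,
\]
is a nonnegative local supermartingale, and hence a supermartingale. The expectation of the integral is therefore at most $v(x+\epsilon)$. Letting $T\to\infty$ and then $\epsilon\downarrow0$, Fatou's lemma gives (i).

\medskip
\noindent\textbf{Step 2: Behavior at the floor.} In both cases,
\begin{equation}\label{eq:floor}
K(\ux+)=0,\qquad b^*(\ux)\le r\ux .
\end{equation}
In Case I this is immediate from Definition~\ref{def:cand}. In Case II, rewrite \eqref{eq:hjb} as
\[
\delta v-U_1(b_0)-U_2=\big[D(v')+b_0v'-U_1(b_0)\big]+r(x-\ux)v'+K .
\]
The three terms on the right are nonnegative, and the left side tends to $0$ as $x\downarrow\ux$. So each term tends to $0$. The continuous function $D(p)+b_0p-U_1(b_0)$ is positive for $0<p<U_1'(b_0)$. Hence $v'(\ux+)\ge U_1'(b_0)$ and $b^*(\ux)=b_0$, which proves \eqref{eq:floor}.

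\medskip
\noindent\textbf{Step 3: The closed-loop equation.} On $(\ux,\infty)$ we have $\Sigma=2K/(\theta v')$, so $\Sigma(\ux+)=0$. The coefficients of \eqref{eq:loop} are thus continuous on $\mR$, and (F1) applies. Let $X$ be any solution, defined up to its explosion time. On a time interval where $X<\ux$, the noise vanishes and
\[
\frac{\md}{\md s}\big[e^{-rs}(X-\ux)\big]=e^{-rs}\big(r\ux-b^*(\ux)\big)\ge0 .
\]
An excursion below $\ux$ is therefore impossible.

Choose $\eta\in(\gamma,1)$ such that Assumption~\ref{as:delta} still holds with $\eta$ in place of $\gamma$. With $w=\Sigma(X)/X$, the drift of $X^\eta$ is at most
\[
\eta X^\eta\Big(r+\theta w-\frac{1-\eta}{2}w^2\Big)\le\Big(r\eta+\frac{\eta\theta^2}{2(1-\eta)}\Big)X^\eta\le\delta X^\eta .
\]
For $n>x$, let $T_n:=n\wedge\inf\{s:X(s)\ge n\}$. Then $\mE[e^{-\delta T_n}X(T_n)^\eta]\le x^\eta$. In particular, $\mathbb P(T_n\le T)\le e^{\delta T}(x/n)^\eta$ for $T<n$. So $T_n\uparrow\infty$, there is no explosion, and the feedback strategy is admissible. Separating the events $\{T_n<n\}$ and $\{T_n=n\}$, we also get
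\begin{equation}\label{eq:trans}
\mE\big[e^{-\delta T_n}X(T_n)^\gamma\big]\le n^{\gamma-\eta}x^\eta+n^\gamma e^{-\delta n}\longrightarrow0 .
\end{equation}

\medskip
\noindent\textbf{Step 4: The lower bound.} For $\zeta>\ux$, let $v_\zeta$ equal $v$ on $[\zeta,\infty)$ and the tangent line of $v$ at $\zeta$ on $(-\infty,\zeta)$. This function is concave with a locally Lipschitz derivative, and $v(y)\le v_\zeta(y)\le C_\zeta y^\gamma$ for $y\ge\ux$. Put $v_\zeta''(\zeta):=v''(\zeta)$, and define on $[\ux,\infty)$
\[
R(y):=U_1(b^*(y))+U_2(y)+\big(ry-b^*(y)+\theta\Sigma(y)\big)v_\zeta'(y)+\tfrac12\Sigma(y)^2v_\zeta''(y)-\delta v_\zeta(y).
\]
By the equality case of \eqref{eq:ham}, $R=0$ on $[\zeta,\infty)$. For $\ux\le y<\zeta$, we use $\Sigma\ge0$, the monotonicity of $b^*$, and $v_\zeta(y)\le v(\zeta)$ to get
\[
R(y)\ge U_1(b^*(\ux))+\min_{[\ux,\zeta]}U_2+\big(r\ux-b^*(\zeta)\big)v'(\zeta)-\delta v(\zeta)=:-\omega(\zeta).
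\]
By \eqref{eq:hjb} at $\zeta$,
\[
\omega(\zeta)=\big[U_1(b^*(\zeta))-U_1(b^*(\ux))\big]+\Big[U_2(\zeta)-\min_{[\ux,\zeta]}U_2\Big]+r(\zeta-\ux)v'(\zeta)+K(\zeta)\ge0 .
\]
Concavity gives $(\zeta-\ux)v'(\zeta)\le v(\zeta)-v(\ux)$. Together with \eqref{eq:floor}, this shows that $\omega(\zeta)\to0$ as $\zeta\downarrow\ux$.

Apply (F2) to $e^{-\delta s}v_\zeta(X(s))$ on $[0,T_n]$, where all integrands are bounded. Since $R\ge-\omega(\zeta)$ and the utilities are nonnegative,
\[
v(x)\le v_\zeta(x)\le\mathcal J\big(x;b^*(X),\pi^*(X)\big)+\frac{\omega(\zeta)}{\delta}+C_\zeta\,\mE\big[e^{-\delta T_n}X(T_n)^\gamma\big].
\]
Let $n\to\infty$, using \eqref{eq:trans}, and then let $\zeta\downarrow\ux$. With Steps 1 and 3, this proves (ii).

\medskip
\noindent\textbf{Step 5: Pathwise uniqueness.} Suppose that $\Sigma^2$ is locally Lipschitz. Let $X$ and $Y$ solve \eqref{eq:loop} on the same basis, and put $Z:=X-Y$. Since $\Sigma\ge0$,
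\[
\big(\Sigma(X)-\Sigma(Y)\big)^2\le\big|\Sigma(X)^2-\Sigma(Y)^2\big| .
\]
On each bounded time interval, the right side is at most a finite random constant times $|Z|$. So (F3) applies.

Fix $T$. By Girsanov's theorem, $\widetilde W(s):=W(s)+\theta s$ is a Brownian motion on $[0,T]$ under an equivalent measure. Because $b^*$ is nondecreasing,
\[
\md\big(e^{-rs}|Z|\big)=-e^{-rs}\big|b^*(X)-b^*(Y)\big|\,\md s+e^{-rs}\operatorname{sgn}(Z)\big(\Sigma(X)-\Sigma(Y)\big)\,\md\widetilde W .
\]
Under that measure, $e^{-rs}|Z|$ is a nonnegative local supermartingale starting at $0$, so it vanishes on $[0,T]$. As $T$ is arbitrary, pathwise uniqueness holds. Step 3 and (F4) now give (iii). \qed

\end{document}
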